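\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tX}{\widetilde X}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\tw}{\widetilde w}
\newcommand{\tk}{\widetilde\kappa}
\newcommand{\tD}{\widetilde D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\begin{document}

\title{\textbf{Limits of Uniform Decoupling for Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(X_i)$ be a stationary Markov chain, and let $\tX_{i+1}$ be a freshly drawn successor of $X_i$. Bou-Rabee and de la Pe\~na showed that, for each square-integrable observable, the average along $(X_i)$ has at most twice the variance of the average along $(\tX_i)$. We study how far this comparison can be made uniform over observables. For the empirical distribution function of a real observable, the largest possible ratio of the two expected uniform errors at sample size $N$ has exact order $\lambda_N=\log N/\log\log N$. For the expected $1$-Wasserstein errors, with an invariant law of finite first moment, the largest ratio is bounded on the line, is at least $c\lambda_N^{1/5}$ in the Euclidean plane, and lies between $c\lambda_N^{1/2}$ and $C\log N$ over all Polish spaces. The examples are nonreversible finite-state chains that depend on $N$. We also prove that the two Wasserstein errors are equivalent up to absolute constants once the error of $N$ independent samples is added to each, with no mixing assumption.
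\end{abstract}

\section{Introduction}

The output of a Markov chain Monte Carlo run is seldom used for a single expectation. Quantiles and credible intervals are read from an empirical distribution function, and the quality of the whole sample is often measured in Wasserstein distance. In both cases the error is a supremum over a class of observables.

Bou-Rabee and de la Pe\~na \cite{BP} proposed to assess Monte Carlo error through a tangent--decoupled companion $(\tX_i)$ of the chain $(X_i)$. Using the $L^2$ inequality of \cite{PYA}, they proved that
\begin{equation}\label{eq:BP}
\mathrm{Var}\Bigl(\sum_{i=1}^N f(X_i)\Bigr)\le 2\,\mathrm{Var}\Bigl(\sum_{i=1}^N f(\tX_i)\Bigr)
\end{equation}
for every square-integrable $f$. Since the constant is the same for all $f$, one may hope that the decoupled sequence also controls the largest error over a natural class. We construct chains for which it does not, bound the size of the loss, and give a correction that removes the loss in Wasserstein distance.

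\subsection{The Two Empirical Measures}

Let $P$ be a Markov kernel on a Polish metric space $(S,d)$ with invariant law $\mu$. As in \cite{BP}, the backbone and its \emph{tangent--decoupled sequence} are
\[
X_{i+1}=\Phi(X_i,U_i),\qquad \tX_{i+1}=\Phi(X_i,\widetilde U_i).
\]
Here all $U_i,\widetilde U_i$ are i.i.d.\ and independent of $X_0$, and $\Phi(x,U_0)$ has law $P(x,\cdot)$. Every kernel on $S$ has such a representation. \emph{Throughout, $X_0\sim\mu$}, so all $X_i$ and $\tX_i$ have law $\mu$. Put $p_i=P(X_{i-1},\cdot)$ and
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad
\tmu_N=\frac1N\sum_{i=1}^N\delta_{\tX_i},\qquad
\bar\mu_N=\frac1N\sum_{i=1}^N p_i .
\]

For a measurable $g:S\to\R$, the Kolmogorov error of the chain is
\[
\kappa_N=\E\sup_{t\in\R}\bigl|\mu_N(g\le t)-\mu(g\le t)\bigr|,
\]
and $\tk_N$ is defined in the same way from $\tmu_N$.

Whenever Wasserstein errors appear, we assume that $\mu$ has a finite first moment. Write $W_1(\nu,\nu')=\sup_f(\nu(f)-\nu'(f))$, where $f$ ranges over the $1$-Lipschitz functions, and set
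\[
w_N=\E W_1(\mu_N,\mu),\qquad \tw_N=\E W_1(\tmu_N,\mu),\qquad \bar w_N=\E W_1(\bar\mu_N,\mu).
\]
Let $\iota_N$ be the corresponding error of $N$ independent samples from $\mu$. Finally, $\lambda_N=\log N/\log\log N$, and $c,C$ denote positive absolute constants.

\subsection{Main results}

For distribution functions we determine the order of the loss.

\begin{theorem}[Kolmogorov error]\label{thm:KS}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every stationary chain, every $g$ and every $N\ge4$, we have $\kappa_N\le50\lambda_N\tk_N$.
\item For every sufficiently large $N$, there are a stationary finite-state chain and an observable $g$ with $\kappa_N\ge c\lambda_N\tk_N>0$.
\end{enumerate}
\end{theorem}

The example in (b) exploits the discontinuity of indicator functions. Restricting to Lipschitz observables removes the loss on the line, but not in the plane.

\begin{theorem}[Wasserstein error]\label{thm:W}
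\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every stationary chain whose invariant law has a finite first moment, and every $N\ge2$, we have $w_N\le C(\log N)\,\tw_N$. If $S\subset\R$, then $w_N\le C\tw_N$.
\item For every sufficiently large $N$, there is a stationary chain on a finite metric space with
\[
w_N\ge c\,\lambda_N^{1/2}\,\tw_N>0.
\]
\item For every sufficiently large $N$, there is a stationary chain on a finite subset of the Euclidean plane with
\[
w_N\ge c\,\lambda_N^{1/5}\,\tw_N>0.
\]
\end{enumerate}
\end{theorem}

All three examples have strictly positive transition matrices. They depend on $N$ and are not reversible. We have not closed the gap between (a) and (b) in Theorem~\ref{thm:W}.

Our last result shows that $w_N/\tw_N$ can be large only when the decoupled sequence is much more accurate than independent sampling.

\begin{theorem}[Comparison up to the independent error]\label{thm:iid}
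For every stationary chain on a Polish space whose invariant law has a finite first moment, and every $N\ge1$,
\[
w_N\le 6\,\bar w_N+145\,\iota_N,\qquad
\bar w_N\le\tw_N\le 11\,w_N+290\,\iota_N .
\]
\end{theorem}

Two consequences follow. First, $w_N\le6\tw_N+145\iota_N$ is a uniform counterpart of \eqref{eq:BP} that is free of dimension and of mixing assumptions. By Theorem~\ref{thm:W}, the term $\iota_N$ cannot be deleted, whatever constant replaces $6$.

Second, the theorem limits the benefit of drawing $m$ successors at each backbone state, an extension considered in \cite[Remark 2.4]{BP}. By convexity, the error $\tw_{N,m}$ of the resulting $Nm$ points lies between $\bar w_N$ and $\tw_N$. Hence, whenever $w_N\ge290\,\iota_N$,
\[
w_N/12\le\tw_{N,m}\le12\,w_N\qquad\text{for every }m\ge1.
\]

For real sums, Hitczenko \cite{Hi} proved decoupling in every $L^p$, $p\ge1$, with one constant. For vector sums, decoupling holds in $L^1$-spaces \cite{CV} and fails in $c_0$ \cite{Ga}; see \cite{CG} for the general theory. Counterexamples in that theory may use arbitrary vector increments. Here each step adds one point mass, the process must be stationary, and the target is fixed. The planar transport norm does not embed in $L^1$ \cite{NS}, which blocks an application of \cite{CV} but does not decide the question. The Wasserstein bounds for Markov chains in \cite{BL,FG,Kl,Ri} assume decay of correlations or contraction, and Theorem~\ref{thm:iid} assumes neither. To our knowledge the three theorems are new. The methods we borrow are credited where they are used.

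\section{Uniform Comparison with a Logarithmic Loss}

This section proves part (a) of Theorems~\ref{thm:KS} and~\ref{thm:W}. Let $\F_i=\sigma(X_0,U_j,\widetilde U_j:j<i)$ and $\G=\sigma(X_i:i\ge0)$. Given $\F_{i-1}$, both $X_i$ and $\tX_i$ have law $p_i$. Given $\G$, the $\tX_i$ are independent with laws $p_i$, so $\bar\mu_N=\E[\tmu_N\mid\G]$. We often use the following form of Jensen's inequality: adding an independent centered term cannot decrease the expectation of a seminorm.

\subsection{Finitely Many Events}

\begin{lemma}[Maximum over events]\label{lem:sets}
Let $n\ge4$, let $\mathcal A$ be a family of at most $2n$ measurable sets, and put $\|\nu\|=\max_{A\in\mathcal A}|\nu(A)|$. Then, for every $N$,
\[
\E\|\mu_N-\mu\|\le49\lambda_n\,\E\|\tmu_N-\mu\|.
\]
\end{lemma}

\begin{proof}
Put $\gamma_i=\E\bigl[\|\sum_{j\le i}(\delta_{\tX_j}-p_j)\|\,\big|\,\G\bigr]$. This sequence is nondecreasing, and $\gamma_i$ is $\F_{i-1}$-measurable.

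\paragraph{Step 1: What $\gamma_i$ controls.}
Condition on $\G$. Let $(\tX_j')$ be an independent copy of $(\tX_j)$, and put $Y_j=\delta_{\tX_j}-\delta_{\tX_j'}$. These variables are independent and symmetric, and $\|Y_j\|\in\{0,1\}$. Let $\rho_j=\Prob(\|Y_j\|=1\mid\G)$. Averaging over independent signs gives
\[
2\gamma_i\ge\E\Bigl[\bigl\|\textstyle\sum_{j\le i}Y_j\bigr\|\,\Big|\,\G\Bigr]
\ge\E\bigl[\max_{j\le i}\|Y_j\|\,\big|\,\G\bigr]\ge1-e^{-\sum_{j\le i}\rho_j}.
\]
Consequently,
\begin{equation}\label{eq:small}
\sum_{j\le i}\int\|\delta_x-p_j\|\,p_j(dx)\le\sum_{j\le i}\rho_j\le4\gamma_i\qquad\text{if }\gamma_i\le\tfrac14 .
\end{equation}
For $A\in\mathcal A$, the sum $\sum_{j\le i}(\mathbf 1_A(\tX_j)-p_j(A))$ has conditional variance $V=\sum_{j\le i}p_j(A)(1-p_j(A))$ and conditional fourth moment at most $3V^2+V$. H\"older's inequality gives $V^3\le\gamma_i^2(3V^2+V)$, and so
\begin{equation}\label{eq:large}
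V\le\max(1,4\gamma_i^2).
\end{equation}

\paragraph{Step 2: Predictable blocks.}
For $r\in\Z$, let $I_r=\{i\le N:2^{r-1}<\gamma_i\le2^r\}$ and $M_r=\sum_{i\in I_r}(\delta_{X_i}-p_i)$. By \eqref{eq:small}, indices with $\gamma_i=0$ contribute nothing. We claim that
\begin{equation}\label{eq:block}
\E\|M_r\|\le6\lambda_n2^r\,\Prob(I_r\ne\emptyset).
\end{equation}
For $r\le-2$, this follows from \eqref{eq:small} and the triangle inequality, since $\lambda_n\ge e$.

For $r\ge-1$, put $\sigma=2^{r+1}$. By \eqref{eq:large}, $M_r(A)/\sigma$ is a sum of martingale differences bounded by $1$, whose conditional variances have a sum $V'\le1$. A centered variable with $|Y|\le1$ satisfies $\E e^{\theta Y}\le\exp(e^\theta\E Y^2)$ for $\theta>0$. Hence
\[
\E\exp\bigl(\pm\theta M_r(A)/\sigma-e^\theta V'\bigr)\le1.
\]
The integrand equals $1$ on $\{I_r=\emptyset\}$. Therefore $\E[e^{\pm\theta M_r(A)/\sigma}\mid I_r\ne\emptyset]\le\exp(e^\theta)$, unless the conditioning event is null, in which case \eqref{eq:block} is trivial. Sum over $A$ and both signs, apply Jensen's inequality, and take $\theta=\log\log n$:
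\[
\E\bigl[\|M_r\|\,\big|\,I_r\ne\emptyset\bigr]\le\sigma\,\frac{\log(4n)+e^\theta}{\theta}\le3\lambda_n\sigma .
\]
This proves \eqref{eq:block}.

\paragraph{Step 3: Summation.}
Since $\sum_r2^r\,\Prob(\gamma_N>2^{r-1})\le4\,\E\gamma_N$, we obtain $\E\|\mu_N-\bar\mu_N\|\le24\lambda_n\E\|\tmu_N-\bar\mu_N\|$. Jensen's inequality gives $\E\|\bar\mu_N-\mu\|\le\E\|\tmu_N-\mu\|$. The lemma follows with the constant $1+48\lambda_n$.
\end{proof}

\subsection{Discretization by a Decoupled Sample}

One realization of $\tmu_N$ provides a deterministic discretization of $\mu$ at the accuracy we need.

\begin{proof}[Proof of Theorem~\ref{thm:KS}(a)]
Fix a realization of $\tmu_N$ whose Kolmogorov error is at most $\tk_N$, and let $t_1,\dots,t_N$ be its $g$-values. Let $\mathcal A$ consist of the sets $\{g<t_j\}$ and $\{g\le t_j\}$. Each component of $\R\setminus\{t_1,\dots,t_N\}$ has mass at most $2\tk_N$ under the image measure $g_\#\mu$. Thus every set $\{g\le t\}$ lies between two members of $\mathcal A\cup\{\emptyset,S\}$ whose $\mu$-measures differ by at most $2\tk_N$. By Lemma~\ref{lem:sets}, $\kappa_N\le(2+49\lambda_N)\tk_N\le50\lambda_N\tk_N$.
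\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}(a)]
Lemma~\ref{lem:sets} gives, for each measurable $A$,
\begin{equation}\label{eq:one}
\E|\mu_N(A)-\mu(A)|\le C\,\E|\tmu_N(A)-\mu(A)|.
\end{equation}
If $S\subset\R$, take $A=(-\infty,t]$ and integrate over $t$.

In general, let $Z$ be the support of a realization of $\tmu_N$ within distance $\tw_N$ of $\mu$, and let $T:S\to Z$ be a nearest-point map. Then $\int d(x,Tx)\,\mu(dx)\le\tw_N$. Pushing all measures forward by $T$ therefore changes each of $w_N$ and $\tw_N$ by at most $2\tw_N$.

We now pass to trees, as in \cite{Ch}. Since $|Z|\le N$, the theorem of Fakcharoenphol, Rao and Talwar \cite{FRT} provides a random weighted tree $\tau$ containing $Z$ such that $d\le d_\tau$ and $\E_\tau d_\tau\le C(\log N)\,d$ on $Z$. Thus $W_1\le\E_\tau W_1^\tau\le C(\log N)W_1$ for probability measures on $Z$. On a tree,
\[
W_1^\tau(\nu,\nu')=\sum_e\mathrm{length}(e)\,|\nu(Z_e)-\nu'(Z_e)|,
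\]
where $Z_e$ is the part of $Z$ on one side of the edge $e$. Apply \eqref{eq:one} to each set $T^{-1}Z_e$, sum over $e$, and average over $\tau$.
\end{proof}

\section{Comparison up to the Error of Independent Sampling}

To prove Theorem~\ref{thm:iid}, we move each law $p_i$ onto a fixed set of sites. The move uses only the past and never overloads a site. The fluctuations of the moved sequence are then dominated by those of a Poisson process.

We use the seminorm
\[
\|\nu\|=\sup\{\nu(f):f\text{ is $1$-Lipschitz and }\mu(f)=0\}
\]
on signed measures with finite first moment. It vanishes on $\mu$, and $\|\nu-\nu'\|=W_1(\nu,\nu')$ for probability measures. Write $\Pi_\nu$ for a Poisson random measure of intensity $\nu$.

\subsection{Poisson Domination}

The first lemma is an adapted form of Le Cam's Poissonization argument. Soft local times \cite{PT} give a related pathwise domination.

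\begin{lemma}[Bounded conditional intensity]\label{lem:poisson}
Let $Y_1,\dots,Y_N$ be adapted variables in a finite set $Z\subset S$, with conditional laws $q_i$ given the past. Suppose that $\sum_iq_i\le\nu$ almost surely for a deterministic finite measure $\nu$ on $Z$. Then
\[
\E\Bigl\|\sum_{i=1}^N(\delta_{Y_i}-q_i)\Bigr\|\le\beta\,\E\|\Pi_\nu-\nu\|,\qquad\beta=\frac e{e-1}.
\]
\end{lemma}

\begin{proof}
For a probability measure $q$, write $\Pi_q=\sum_{j\le R}\delta_{\xi_j}$, with the $\xi_j$ i.i.d.\ of law $q$ and $R$ an independent Poisson variable of mean $1$. Then $\E[\Pi_q\mid\xi_1]=(1-e^{-1})\delta_{\xi_1}+e^{-1}q$. Equivalently, $\E[\beta(\Pi_q-q)\mid\xi_1]=\delta_{\xi_1}-q$.

The function $V(u,\alpha)=\E\|u+\beta(\Pi_\alpha-\alpha)\|$ is convex in $u$. For $q\le\alpha$, Jensen's inequality and Poisson superposition give
\[
\int V(u+\delta_y-q,\alpha-q)\,q(dy)\le\E V\bigl(u+\beta(\Pi_q-q),\alpha-q\bigr)=V(u,\alpha).
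\]
Hence $V\bigl(\sum_{j\le i}(\delta_{Y_j}-q_j),\,\nu-\sum_{j\le i}q_j\bigr)$ is a supermartingale that starts at $V(0,\nu)$. Since $V(u,\alpha)\ge\|u\|$, the lemma follows.
\end{proof}

\begin{lemma}[Choice of sites]\label{lem:sites}
There are points $z_1,\dots,z_N$ such that $\Lambda=\sum_j\delta_{z_j}$ satisfies $\|\Lambda\|\le N\iota_N$ and $\E\|\Pi_\Lambda-\Lambda\|\le4N\iota_N$.
\end{lemma}

\begin{proof}
For $\xi_j$ i.i.d.\ with law $\mu$, let $s(n)=\E\|\sum_{j\le n}\delta_{\xi_j}\|$, so that $s(N)=N\iota_N$. This function is nondecreasing and subadditive, and therefore $s(n)\le(1+n/N)s(N)$. Choose a realization $\Lambda$ of $\sum_{j\le N}\delta_{\xi_j}$ with $\|\Lambda\|\le s(N)$. Draw a Poisson number $R$, of mean $N$, of independent pairs from an optimal coupling of $\Lambda/N$ and $\mu$. The first coordinates form $\Pi_\Lambda$, so $\E\|\Pi_\Lambda\|\le\|\Lambda\|+\E s(R)\le3s(N)$. The triangle inequality completes the proof.
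\end{proof}

\subsection{Predictable Transport}

We use the greedy rule for online transportation with enlarged capacities. This model is due to Kalyanasundaram and Pruhs \cite{KP}. Arndt, Ascher and Pruhs \cite{AAP} proved that the greedy rule loses only a constant factor once capacities are at least tripled. We need a bound in terms of either the conditional laws or the realized points, and we derive it by duality.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
The inequality $\bar w_N\le\tw_N$ is Jensen's. Put $B=N\mu_N$, $\widetilde B=N\tmu_N$ and $\bar B=N\bar\mu_N$, and take $\Lambda$ from Lemma~\ref{lem:sites}.

\paragraph{Step 1: The transport maps.}
Site $j$ is located at $z_j$ and starts with load zero. It is \emph{open} while its load is less than $10$. At step $i$, assign every $x\in S$ to the nearest open site, breaking ties by index, and let $T_ix$ be the location of that site. Then increase the load of each site by the $p_i$-mass assigned to it.

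The total load never exceeds $N$, so some site stays open throughout. No load exceeds $11$. The map $T_i$ is $\F_{i-1}$-measurable, and the laws $q_i=(T_i)_\#p_i$ satisfy $Q:=\sum_iq_i\le11\Lambda$. Both $T_iX_i$ and $T_i\tX_i$ have conditional law $q_i$. The expected transport cost is finite and equals
\[
\Delta=\E\sum_i d(X_i,T_iX_i)=\E\sum_i\int d(x,T_ix)\,p_i(dx)=\E\sum_i d(\tX_i,T_i\tX_i).
\]
By superposition, $\E\|\Pi_{11\Lambda}-11\Lambda\|\le44N\iota_N$. Since $44\beta<70$, Lemma~\ref{lem:poisson} and the triangle inequality give
\begin{equation}\label{eq:u}
\max\bigl(\E\|B-\bar B\|,\ \E\|\widetilde B-\bar B\|\bigr)\le u:=2\Delta+70N\iota_N .
\end{equation}

\paragraph{Step 2: The transport cost.}
Let $\phi(x)$ be the distance from $x$ to the sites that are still open after step $N$. This random function is $1$-Lipschitz. For all $i$ and $x$ we have $d(x,T_ix)\le\phi(x)$, and hence $\phi(T_ix)\le2\phi(x)$. Every site at which $\phi>0$ has final load at least $10$. Therefore
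\[
10\Lambda(\phi)\le Q(\phi)\le2\bar B(\phi)\le2\Lambda(\phi)+2\|\bar B-\Lambda\|,
\]
which gives $\Lambda(\phi)\le\frac14\|\bar B-\Lambda\|$.

Let $\gamma=\min(\E\|B-\Lambda\|,\E\|\bar B-\Lambda\|)$. By \eqref{eq:u}, $\E\|\bar B-\Lambda\|\le\gamma+u$. The first two expressions for $\Delta$ now give
\[
\Delta\le\min\bigl(\E B(\phi),\E\bar B(\phi)\bigr)\le\gamma+\E\Lambda(\phi)\le\tfrac54\gamma+\tfrac14u .
\]

\paragraph{Step 3: Absorption.}
Substituting this bound into the definition of $u$ yields $u\le5\gamma+140N\iota_N$. Also $\gamma\le N\min(w_N,\bar w_N)+N\iota_N$. Thus
\[
u/N\le5\min(w_N,\bar w_N)+145\,\iota_N .
\]
By \eqref{eq:u}, $w_N\le\bar w_N+u/N$ and $\tw_N\le w_N+2u/N$, and the theorem follows.
\end{proof}

\section{From Adaptive Exchanges to Stationary Chains}

We now turn to the lower bounds. Each example moves unit masses between pairs of points, and decides from earlier outcomes which pairs to use next. This section shows how to realize such a procedure as the sampling error of a stationary chain.

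Let $Z$ be a finite set. Let $\|\cdot\|$ be a norm on the signed measures of mass zero on $Z$, with $\|\delta_z-\delta_{z'}\|\le2$ for all $z,z'$. When $Z$ is a metric space, the \emph{transport norm} is the supremum of $\nu(f)$ over $1$-Lipschitz $f$.

\begin{definition}[Exchange scheme]
A scheme of length $n$ consists of a deterministic list $(z_t,z_t')_{t\le n}$ of ordered pairs of distinct points, and variables $\zeta_t\in\{-1,0,1\}$. Given $\zeta_1,\dots,\zeta_{t-1}$, the variable $\zeta_t$ takes each of the values $\pm1$ with probability $v_t/2$. The \emph{rate} $v_t\in[0,\frac12]$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. Given all of $\zeta$, let the $\widetilde\zeta_t$ be independent with these same probabilities. Put
\[
D=\sum_t\zeta_t(\delta_{z_t}-\delta_{z_t'}),\qquad
\tD=\sum_t\widetilde\zeta_t(\delta_{z_t}-\delta_{z_t'}).
\]
A pair is \emph{used} if its rate is positive.
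\end{definition}

\begin{lemma}[Stationary realization]\label{lem:chain}
For every scheme and every $N\ge2n$, there are a stationary chain on a finite set $S$, with strictly positive transition matrix, and a map $g:S\to Z$ such that
\[
N\,\E\|g_\#(\mu_N-\mu)\|>\tfrac12\E\|D\|-4,\qquad
N\,\E\|g_\#(\tmu_N-\mu)\|<2\,\E\|\tD\|+4 .
\]
If $Z$ lies in a normed space and $\|\cdot\|$ is its transport norm, then $S$ can be placed in that space so that $Nw_N$ and $N\tw_N$ satisfy these respective bounds.
\end{lemma}

\begin{proof}
Define $\theta_t\in[0,\frac12]$ by $2\theta_t(1-\theta_t)=v_t$. A \emph{round} is a random word $y_1\cdots y_N$ over $Z$, generated as follows. For $t\le n$, given the preceding letters, draw independently
\[
y_{2t-1}\sim(1-\theta_t)\delta_{z_t}+\theta_t\delta_{z_t'},\qquad
y_{2t}\sim\theta_t\delta_{z_t}+(1-\theta_t)\delta_{z_t'} .
\]
The identity $\delta_{y_{2t-1}}+\delta_{y_{2t}}=\delta_{z_t}+\delta_{z_t'}+\zeta_t(\delta_{z_t}-\delta_{z_t'})$ defines a variable $\zeta_t$ with the required conditional law. The last $N-2n$ letters equal a fixed point $z_*$.

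Let $S$ be the set of nonempty prefixes of positive probability, and let $g$ return the last letter. The chain appends the next letter, or begins an independent round when the word is complete. Its invariant law gives each prefix its probability divided by $N$. Since each $\zeta_t$ is centered,
\[
Ng_\#\mu=\sum_t(\delta_{z_t}+\delta_{z_t'})+(N-2n)\delta_{z_*}.
\]

Condition on the length $j$ of $X_0$. Then $g(X_1),\dots,g(X_N)$ are the letters $j+1,\dots,N$ of one round, followed by the letters $1,\dots,j$ of an independent round. The sets $I=\{t:2t-1>j\}$ and $I'=\{t:2t\le j\}$ cover all indices $t$ except at most one. Hence
\[
Ng_\#(\mu_N-\mu)=D_I+D'_{I'}+R,\qquad\|R\|\le2,
\]
where a subscript restricts the sum and $D'$ belongs to the second round. The first two terms are independent and centered, so
\[
\E\|D_I+D'_{I'}\|\ge\tfrac12\bigl(\E\|D_I\|+\E\|D_{I'}\|\bigr)\ge\tfrac12\E\|D\|-1 .
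\]
The decoupled sequence redraws each letter using the backbone's value of $\theta_t$. It therefore has the decomposition $\tD_I+\tD'_{I'}+\widetilde R$ with $\|\widetilde R\|\le2$. By conditional independence, each of the first two terms has expected norm at most $\E\|\tD\|$. This proves both strict inequalities.

Replacing $P(x,\cdot)$ by $(1-\varepsilon)P(x,\cdot)+\varepsilon\mu$ preserves $\mu$ and makes all transitions positive. Both expectations are continuous in $\varepsilon$, so the inequalities persist for small $\varepsilon$. For the last assertion, place the states $s$ at distinct points sufficiently close to $g(s)$.
\end{proof}

In each application the chain has positive error. The decoupled error is then positive as well, by part (a) of the relevant theorem.

\section{Case Study: Nested Intervals}

The first scheme keeps refining an interval on which the distribution function has just increased. Adaptive searches of this kind are familiar from attacks on random sampling \cite{BY}.

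\begin{proof}[Proof of Theorem~\ref{thm:KS}(b)]
Fix an integer $L\ge2$ and put $K=2L^2$. The intervals of level $k$ are the sets $[jK^{-k},(j+1)K^{-k})\subset[0,1)$. List their pairs of endpoints, left endpoint first, for $k=1,\dots,L$ in turn. The list has length $n\le2K^L$. Let $\|\nu\|=\sup_x|\nu(-\infty,x]|$. The distribution function of $\delta_z-\delta_{z'}$ is the indicator of $[z,z')$.

Start with $I_0=[0,1)$. At level $k$, give rate $1/L$ to the $K$ subintervals of $I_{k-1}$, and rate zero to all other intervals. Let $I_k$ be the first subinterval with $\zeta=1$. If there is none, stop and set all later rates to zero.

The probability of stopping at a given level is at most $(1-\frac1{2L})^K\le e^{-L}$. If we never stop, the distribution function of $D$ equals $L$ on $I_L$. Hence $\E\|D\|\ge L(1-Le^{-L})\ge L/2$.

Each point lies in at most one used interval other than the selected intervals $I_k$. Given $\zeta$, each selected interval has $\E|\widetilde\zeta|=1/L$. Hence $\E\|\tD\|\le2$.

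For large $N$, the largest $L$ with $4(2L^2)^L\le N$ satisfies $L\ge c\lambda_N$. Lemma~\ref{lem:chain} gives $N\kappa_N>L/4-4$ and $N\tk_N<8$.
\end{proof}

\section{Case Study: Layered Graphs}

The second scheme creates errors at $L$ scales. After each scale, it continues only on edges that do not join an excess to a deficit. As a result, the costs of the true errors add up. The redrawn errors can almost entirely be transported along the retained edges, where flows from different scales partly cancel.

Recursive replacement of edges by an adaptive adversary goes back to the online Steiner tree problem \cite{IW}. Square-root cancellation across scales is the mechanism behind the Ajtai--Koml\'os--Tusn\'ady theorem \cite{AKT}.

\subsection{Construction}

Fix an integer $L\ge2$. The graph $H$ has layers $V_0,\dots,V_{4L}$. The two outer layers are single vertices. Every other layer has $2L$ vertices, grouped into $L$ ordered pairs. There is an edge from every vertex of $V_j$ to every vertex of $V_{j+1}$.

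Let $G_0$ be a single directed edge. Obtain $G_k$ by replacing each edge of $G_{k-1}$ with a copy of $H$, whose edges we call its \emph{children}. The edges of $G_k$ have level $k$ and length $r_k=(4L)^{-k}$. Let $Z$ be the vertex set of $G_L$, with the undirected path metric and the transport norm. Its diameter is at most $2$. Put
\[
\omega_k=(2L^2)^{L-k},\qquad\sigma_k=L\omega_k,\qquad\rho=1-\frac1{2L}.
\]

Declare the edge of $G_0$ \emph{active}, and proceed through $k=1,\dots,L$. In every copy of $H$ at level $k$, list each pair of the layers $V_1,\dots,V_{4L-2}$ exactly $2\sigma_k^2$ times. The rate is $\frac12$ if the copy replaces an active edge, and zero otherwise.

For a used pair $(z,z')$, let $\eta$ be the sum of its variables $\zeta$. Given the earlier levels, $2\eta$ is distributed as a sum of $4\sigma_k^2$ independent signs. Thus $\E\eta^2=\sigma_k^2$ and $\E\eta^4\le3\sigma_k^4$, and H\"older's inequality gives $\E|\eta|\ge\sigma_k/2$.

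Give $z$ the sign $+$ and $z'$ the sign $-$ if $\eta\ge0$, and give them the opposite signs otherwise. Sign the pairs of $V_{4L-1}$ in the same copy as if $\eta=0$. A child of an active edge is declared active if it joins two vertices of these inner layers that have the same sign. All other edges of level $k$ are inactive.

There are $n_k=(2L^2(4L-2))^k$ active edges at level $k$, and
\begin{equation}\label{eq:mass}
n_kr_k\omega_k=\rho^k\omega_0\in[\omega_0/2,\ \omega_0].
\end{equation}
Level $k$ has $n_k/(2L)$ used pairs, which lie in $n_k/(2L^2)$ layers.

\subsection{The Two Costs}

\begin{proposition}\label{prop:graph}
This scheme satisfies $\E\|D\|\ge L\omega_0/8$ and $\E\|\tD\|\le2\sqrt L\,\omega_0$.
\end{proposition}

\begin{proof}
\leavevmode
\paragraph{Step 1: A test function for $D$.}
On the vertices of $G_k$, let $f_k=\pm r_k/2$ at the vertices signed at level $k$, according to their sign, and let $f_k=0$ elsewhere. Extend $f_k$ to $G_{k+1},\dots,G_L$ by interpolating linearly in the layer index inside each copy of $H$. The slope of $f_k$ on an edge of level $k$ is then inherited by all descendants of that edge.

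This slope has absolute value at most $1$. It vanishes unless the edge is an inactive child of an active edge. An edge of $G_L$ has at most one ancestor of this kind, counting itself. Hence $f=\sum_kf_k$ is $1$-Lipschitz.

Consider a used pair $(z,z')$ at level $k$. For $j<k$, we have $f_j(z)=f_j(z')$ because the two vertices share a layer. For $j>k$, both values are zero. So the pair contributes exactly $r_k|\eta|$ to $D(f)$. By \eqref{eq:mass},
\[
\E\|D\|\ge\sum_{k=1}^L\frac{n_k}{2L}\,r_k\,\frac{\sigma_k}2\ge\frac{L\omega_0}8 .
\]

\paragraph{Step 2: The layer averages of $\tD$.}
From now on, condition on $\zeta$. A used layer at level $k$ has signed pairs $z_a^+,z_a^-$, $1\le a\le L$. It contributes $\sum_a\widetilde\eta_a(\delta_{z_a^+}-\delta_{z_a^-})$ to $\tD$. The coefficients are centered, have variance $\sigma_k^2$, and are independent across all pairs and levels. Let $\bar\eta$ be their average in the layer.

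Two vertices of a layer are at distance at most $2r_k$. So $\bar\eta\sum_a(\delta_{z_a^+}-\delta_{z_a^-})$ has expected norm at most $2r_k\sqrt L\,\sigma_k$. Summed over all used layers, these terms cost at most
\[
\sum_{k=1}^L\frac{n_k}{2L^2}\,2r_k\sqrt L\,\sigma_k\le\sqrt L\,\omega_0 .
\]

\paragraph{Step 3: A flow for the remainder.}
If a signed flow $J$ on the edges has net outflow $\nu$, then $\|\nu\|\le\sum_e|J(e)|\,\mathrm{length}(e)$. Put the flow $\pm(\widetilde\eta_a-\bar\eta)/L$ on each of the $L$ active edges of level $k$ that leave $z_a^\pm$. Each vertex of the next layer receives a total of zero. These flows therefore have the remainder of $\tD$ as their net outflow. Each active edge of level $k$ carries one such term, which is centered and has variance at most $\omega_k^2$.

Now merge the levels, for $k=1,\dots,L$ in turn. Let $J(e)$ be the accumulated flow on an active edge $e$ of level $k-1$. Replace it by the flow $J(e)/(2L^2)$ on each active child, together with the flow $J(e)/(2L)$ on each of the $4L$ children incident to $V_0$ or $V_{4L}$. This preserves all net outflows. The flows on these $4L$ children are not moved again, and they cost $2r_k|J(e)|=(1-\rho)r_{k-1}|J(e)|$.

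The levels are independent and $\omega_k=\omega_{k-1}/(2L^2)$. By induction, $\E J(e)^2\le k\omega_k^2$ on every active edge of level $k$. By \eqref{eq:mass}, the final flow has expected cost at most
\[
\sqrt L\,\omega_0\Bigl(\sum_{k=1}^L(1-\rho)\rho^{k-1}+\rho^L\Bigr)=\sqrt L\,\omega_0 .
\]
Adding the cost of Step 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}(b)]
The graph $H$ has at most $16L^3$ edges, so the length of the scheme satisfies $2n\le L^{CL}$. For large $N$ we may therefore choose $L\ge c\lambda_N$ with $2n\le N$. The map $z\mapsto d(z,\cdot)$ embeds $Z$ isometrically in $\ell_\infty(Z)$. Lemma~\ref{lem:chain} and Proposition~\ref{prop:graph} give $Nw_N>L\omega_0/16-4$ and $N\tw_N<4\sqrt L\,\omega_0+4$.
\end{proof}

\section{Case Study: The Euclidean Plane}

In the plane we place the exchanges on a Lipschitz curve. Exchanges are rare, and when one occurs the curve bends away from it. Most redrawn exchanges occur where the curve did not bend, so they remain on one common curve. For an adaptive planar construction in the online Steiner tree problem, see \cite{AA}.

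\subsection{Construction}

Fix an integer $b\ge2$ and put
\[
\ell=4b^2,\qquad v=b^{-3},\qquad L=2b^5,\qquad r_k=\ell^{-k}.
\]
The \emph{cells} of level $k$ are the intervals $[jr_k,(j+1)r_k]\subset[0,1]$. Number the children of each cell $0,\dots,\ell-1$ from left to right, and \emph{mark} those numbered $b^2,b^2+2,\dots,3b^2-2$. These $\ell/4$ children are disjoint and lie in the middle half of their parent.

We define continuous functions $h_k$ that are affine on the cells of level $k$, starting with $h_0=0$. A cell of level $k-1$ is \emph{live} if $|h_{k-1}'|\le1$ on it. At stage $k=1,\dots,L$, for each marked child $[x,x']$ of a live cell, use the pair
\[
(x,h_{k-1}(x)),\qquad(x',h_{k-1}(x'))
\]
with rate $v$. If some child of the cell has $\zeta\ne0$, add to $h_{k-1}$ the tent function that vanishes outside the cell and has height $r_k$ at its midpoint. Doing this in all live cells gives $h_k$. A cell receives a tent with probability at most $\ell v/4$.

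A tent changes slopes by $\pm2/\ell$. Hence every $h_k$ is $2$-Lipschitz, has slopes in $(2/\ell)\Z$, vanishes at $0$, and takes values in $[0,1]$. It follows that all used points belong to $Z=[0,1]^2\cap r_{L+1}\Z^2$, which we equip with the Euclidean transport norm. To obtain a deterministic list, we list all ordered pairs of distinct points of $Z$ at each stage, and give rate zero to those not specified above. Then $\log(2n)\le Cb^5\log b$.

Later tents vanish at the endpoints of the cells of level $k$, so
\begin{equation}\label{eq:frozen}
h_j(x)=h_k(x)\qquad\text{for }x\in r_k\Z\cap[0,1]\text{ and }j\ge k.
\end{equation}

\subsection{The Two Costs}

\begin{proposition}\label{prop:plane}
This scheme satisfies $\E\|D\|\ge b^2/20$ and $\E\|\tD\|\le5b$.
\end{proposition}

\begin{proof}
\leavevmode
\paragraph{Step 1: Many cells remain live.}
On each cell of level $k-1$, the function $h_{k-1}'$ is constant and $h_k'-h_{k-1}'$ has integral zero. By orthogonality,
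\[
\E\int_0^1(h_k')^2\,dx\le k\Bigl(\frac2\ell\Bigr)^2\frac{\ell v}4\le\frac{Lv}\ell=\frac12 .
\]
So at each level the live cells have expected total length at least $\frac12$.

\paragraph{Step 2: The atoms of $D$ are isolated.}
Let $z=(x,h_{k-1}(x))$ be an endpoint of a pair with $\zeta\ne0$ at stage $k$. The points used at stage $j$ have distinct abscissae in $r_j\Z\setminus r_{j-1}\Z$. Thus every other point used at a stage $j\le k$ is at distance at least $r_k$ from $z$.

A point used at a stage $j>k$ lies on the graph of $h_{j-1}$. Since $x$ lies in the middle half of a cell that received a tent, \eqref{eq:frozen} gives $h_{j-1}(x)\ge h_{k-1}(x)+r_k/2$. The function $h_{j-1}$ is $2$-Lipschitz, so its graph is at distance at least $r_k/(2\sqrt5)\ge r_k/5$ from $z$.

If some $\zeta$ is nonzero, test $D$ against the distance to the set of its negative atoms. Each nonzero exchange at stage $k$ contributes at least $r_k/5$. By Step 1, the expected number of these exchanges is at least $v/(8r_k)$. Hence $\E\|D\|\ge Lv/40=b^2/20$.

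\paragraph{Step 3: Transport of $\tD$ along the final curve.}
Move the endpoints of every pair with $\widetilde\zeta\ne0$ vertically onto the graph of $h_L$. By \eqref{eq:frozen}, an endpoint used at stage $k$ moves by at most $r_k$, and it moves only if the parent cell received a tent. There are $1/(4r_k)$ marked cells of level $k$, and $\E[|\widetilde\zeta|\mid\zeta]=v$ for each used pair. The expected cost of these moves is therefore at most
\[
\sum_{k=1}^L\frac1{4r_k}\cdot2r_k\cdot v\cdot\frac{\ell v}4=\frac{L\ell v^2}8=b .
\]

The moved measure is the image, under the $\sqrt5$-Lipschitz map $x\mapsto(x,h_L(x))$, of a signed measure on $[0,1]$. The distribution function of that measure is $F=\sum\widetilde\zeta\,\mathbf 1_{[x,x')}$, summed over the used cells, and its transport norm is $\int|F|$. Each point lies in at most one used cell per level. By conditional independence, $\E F(t)^2\le Lv=2b^2$ for every $t$. Thus $\E\|\tD\|\le b+\sqrt{10}\,b\le5b$.
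\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}(c)]
For large $N$, we may choose $b\ge c\lambda_N^{1/5}$ with $2n\le N$. Lemma~\ref{lem:chain} and Proposition~\ref{prop:plane} give a chain in $\R^2$ with $Nw_N>b^2/40-4$ and $N\tw_N<10b+4$.
\end{proof}

\section{Conclusion}

The constant-factor comparison \eqref{eq:BP} does not survive taking a supremum over half-lines or over Lipschitz functions. For stationary chains, the worst loss for distribution functions has order $\log N/\log\log N$. In Wasserstein distance the loss is unbounded already in the plane, and it disappears once the error of independent sampling is added.

Two questions remain open. The first is the true order of the Wasserstein loss, which over all Polish spaces lies between $\lambda_N^{1/2}$ and $\log N$. The second is whether $w_N\le C\tw_N$ holds for all reversible stationary chains. Our examples do not address this question, because they run through their rounds in a fixed direction.

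\end{document}
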